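# Causal effects in continuous time from sparsely measured confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural nested models in continuous time [Robins (1992), Lok (2008)] adjust for time-dependent confounding by using the complete path of a patient's covariates. Usually that path is recorded only at a few visits, and treatment changes in between, in response to values that the analyst never sees. This article shows that a bounded expected number of randomly timed visits is enough. If the visits are Poisson given the patient's history, an explicit estimator is consistent whenever complete paths would identify the treatment effect. No model is needed for the covariates, the treatment changes or the visits, and the last two may depend on the whole unrecorded past.

If the ratio of the treatment and visit intensities lies in a given Hilbert ball, the rate is $n^{-1/4}$, however rough the covariates are in time. If that ratio is a $\beta$-smooth function of time and of $d$ current covariates with mean-square Hölder exponent $\alpha\le1/2$, and $\beta>d+1$, the minimax rate is $n^{-1/2+1/(8\alpha\beta+4)}$. Two random visits per patient attain it. With $k$ scheduled visits, no estimator converges faster than $(nk)^{-\alpha/(2\alpha+1)}$.

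*Key words and phrases.* Causality in continuous time, irregular visits, longitudinal data, minimax rates, structural nested models.

## 1. Introduction

In an observational study, treatment follows the state of the patient. A doctor starts a drug when a blood count falls, or a patient stops it when symptoms disappear. The study often knows the dates of these changes, from pharmacy records for instance. It learns the blood count or the symptoms only at its own visits. The values that prompted a change are then missing, although the right variables were measured. Adjusting for the last recorded value leaves a bias that does not shrink with the number of patients.

Robins (1992, 1998) proposed structural nested models for treatments that can change at any time. Lok (2008, 2017) gave them a martingale foundation and proved consistency and asymptotic normality. Yang, Pieper and Cools (2020) added doubly robust estimators. In this work the history that drives treatment is available to the analyst at all times. The same holds for the point process methods of Rytgaard, Gerds and van der Laan (2022) and Ryalen, Stensrud and Røysland (2026).

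The closest earlier work on intermittent measurement is Zhang, Joffe and Small (2011). They showed that discrete-time g-estimation is in general inconsistent, and recovered consistency under further conditions on the covariate and counterfactual processes. Sun and Crawford (2023) studied how the bias depends on the spacing of the visits. One can also model the covariate process, as in joint modeling [Tsiatis and Davidian (2004)]. Or one can assume smoothness in time and use the visits close to each event, which gives less than the parametric rate even for a Cox model [Cao et al. (2015)].

This article shows that random timing of the visits can replace such assumptions. Theorem 6.2 gives an estimator that is consistent under every law at which complete paths identify the effect, and a rate that needs no regularity in time. Theorems 7.2 and 8.1 determine the minimax rate when there is some regularity, and show that fixed schedules are much worse. For example, take one covariate as rough as a diffusion and a treatment intensity with four derivatives. Two random visits give the rate $n^{-9/20}$. To match this, a fixed schedule needs at least of the order of $n^{4/5}$ visits per patient. Theorem 9.1 recovers asymptotic normality at rate $\sqrt n$ in parametric models, and Section 10 does without a model for the treatment effect.

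The method uses earlier measurements as instruments for the missing current one. This leads to an ill-posed equation. Such equations are usually handled by assuming completeness or a source condition; see Severini and Tripathi (2012), Bennett et al. (2023) and, for proxies of time-dependent confounders, Ying et al. (2023). The main observation here is that neither has to be assumed. An error in the treatment intensity biases the estimating equations only through its integral over time. The mean square of that integral is exactly the quadratic form of the instrumental equation (Lemma 5.1). Thus the instruments can be weak only in directions that cause little confounding.

Several ingredients are borrowed. Duffie and Glynn (2004) obtained exact moment equations from randomly sampled Markov processes. Yao, Müller and Wang (2005) estimated covariances from pairs of sparse measurements. Unbiased Poisson estimators of path functionals appear in Beskos et al. (2006), and iterated sums as features in Király and Oberhauser (2019). The regularization is that of Lavrentiev (1967).

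## 2. Setting and notation

There are $n$ independent and identically distributed patients, followed on $[0,1]$. Each has an outcome $Y$ and a cadlag process $Z=(A,L)$ with values in a Euclidean space. The component $A$ contains treatment, baseline covariates and dated events, and is recorded throughout. The component $L$ is recorded only at visits. Bars denote histories, and $\mathcal F_t=\sigma(\overline Z_t)$. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on the constants in the assumptions.

Let $N$ count the treatment changes of a given type. We suppose that $N$ has an $\mathcal F_t$-intensity $\lambda\le C$, and put $M(t)=N(t)-\int_0^t\lambda(s)\,ds$.

Let $Y^{(t)}$ be the outcome had treatment been stopped at $t$. A structural nested model specifies the speed $D_\psi(y,t;\overline Z_t)$ at which the quantiles of $Y^{(t+h)}$, given $\overline Z_t$, move with $h$ at $h=0$. Solve $x'(t)=D_\psi(x(t),t;\overline Z_t)$ backward from $x(1)=Y$, and write $X_\psi=x(0)$.

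**Assumption 2.1** (No confounding given the complete history). The true value $\psi_0$ lies in a compact cube $\Theta\subset\mathbb R^p$. The variable $X_\psi$ is a function of $(Y,\overline A)$, and $|X_\psi-X_{\psi'}|\le C|\psi-\psi'|$. The process $M$ is a martingale with respect to $\mathcal G_t=\mathcal F_t\vee\sigma(X_{\psi_0})$.

The martingale property is the conclusion of Theorem 9.2 in Lok (2008). There it is derived, without rank preservation, from no unmeasured confounding given $\overline Z_t$, no instantaneous treatment effect and regularity conditions. We use only this conclusion.

**Example 2.2** (Initiation of treatment). Treatment starts at time $T$ and is then continued, and $N(t)=1\{T\le t\}$. For $D_\psi=\psi1\{T\le t\}$ we get
$$X_\psi=Y-\psi(1-T)_+ .$$
In an HIV cohort, $L$ could be the CD4 count, which the treating doctor follows closely and the study sees occasionally. For a survival outcome one would use $X_\psi=\int_0^Y\exp(\psi1\{\text{treated at }s\})\,ds$.

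For a process $x$ put $Ix(t)=\int_0^tx(s)\,ds$, and define a strong and a weak norm by
$$\|x\|_2^2=E\int x(t)^2dt,\qquad \|x\|_*^2=E\,Ix(1)^2+E\int_0^1Ix(t)^2dt .$$
Processes are zero outside $[0,1]$. Clearly $\|x\|_*\le\sqrt2\|x\|_2$. If $h$ has absolutely continuous paths, integration by parts gives
$$\Big|E\int_0^1h_t\,x(t)\,dt\Big|\le[h]\,\|x\|_*,\qquad [h]^2=E|h_1|^2+E\int_0^1|\dot h_t|^2dt.\tag{1}$$
The symbol $E$ refers to one patient, with any estimator held fixed. We write $\mathbb E$ for expectation over the sample and $P_n$ for the sample average.

## 3. Visit times

A visit at time $t$ records $Z(t)$.

**Assumption 3.1** (Random visits). There is an $\mathcal F_t$-predictable process $\mu$ with $c\le\mu\le C$ such that, given $(\overline Z,Y)$, the visit times form two independent point processes $V_1$ and $V_2$, each with mean measure $\mu(t)\,dt$. Moreover, either

(a) both are Poisson processes, or

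(b) $\mu$ is a nonrandom density and each $V_j$ has exactly one point.

Case (a) arises from a single conditionally Poisson visit process with intensity $2\mu$: the analyst assigns each visit to $V_1$ or $V_2$ by a fair coin. The process $\mu$ is unknown and may depend on unrecorded values, so sicker patients may come more often. If the outcome is survival, fictitious visits can be generated after death. In both cases, almost surely no visit coincides with a jump of $Z$. In particular, $L$ is never seen at a treatment change.

In case (a) the marked visits form a Cox process, whose law determines that of its directing measure [Last and Penrose (2018), Chapter 13]. This classical fact explains why identification can be expected. It inverts a Laplace functional, and gives neither an estimator nor a rate.

In both cases, if $x$ is determined by $(\overline Z,Y)$, then
$$E\Big[\Big(\sum_{t\in V_j}x(t)\Big)^2\,\Big|\,\overline Z,Y\Big]\le\int x^2\mu+\Big(\int x\mu\Big)^2\le C\int x^2 .\tag{2}$$
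By conditional independence we may also condition on the other visit process, and let $x$ depend on it.

## 4. Mimicking the unrecorded history

We describe the past by a predictable process $\phi$ with values in a separable Hilbert space $H$, with $|\phi|\le C$. At each visit $t\in V_j$ we need a substitute $\hat\phi_j(t)$, computed from the records at the visits in $V_j$. We require that $|\hat\phi_j(t)|\le C2^{|V_j|}$, and that
$$E\Big[\sum_{t\in V_j}x(t)\hat\phi_j(t)\,\Big|\,\overline Z,Y\Big]=\int_0^1x(t)\phi(t)\mu(t)\,dt\tag{3}$$
for bounded $x$ as in (2). Each $f\in H$ defines a candidate intensity
$$\lambda_f(t)=\mu(t)\langle f,\phi(t)\rangle .$$
Thus $f$ describes the ratio $\lambda/\mu$. Neither intensity will be estimated separately.

**Example 4.1** (Current state). Take $\phi(t)=\hat\phi_j(t)=\chi(t,Z(t-))$ for any bounded measurable map $\chi$ into $H$.

**Example 4.2** (Whole history). Suppose Assumption 3.1(a) holds. Let $\chi$ be the feature map of a Gaussian kernel in $(t,z)$, with reproducing kernel space $H_0$ and $|\chi|=1$. Write $\chi_t=\chi(t,Z(t-))$, take $H=\bigoplus_{k\ge1}H_0^{\otimes k}$, and put
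$$\phi(t)=\sum_{k\ge0}\int_{s_1<\dots<s_k<t}\chi_{s_1}\otimes\dots\otimes\chi_{s_k}\otimes\chi_t\prod_{i=1}^k\mu(s_i)\,ds_i .$$
Define $\hat\phi_j(t)$ by replacing each integral against $\prod\mu(s_i)\,ds_i$ by the sum over visits $s_1<\dots<s_k<t$ in $V_j$. There are at most $2^{|V_j|}$ terms, each of norm one. Equation (3) is the formula for the factorial moments of a Poisson process.

The second example places no restriction on how treatment depends on the past:

**Lemma 4.3.** *In Example 4.2, the processes $\lambda_f$ are dense among the predictable processes with finite norm $\|\cdot\|_2$.*

**Proof.** Since $c\le\mu\le C$, it suffices to consider the closure $\mathcal L$ of $\{\langle f,\phi\rangle:f\in H\}$. Put $J_g(t)=\int_0^tg(s,Z(s))\mu(s)\,ds$. Splitting $[0,t]^k$ into $k!$ simplices shows that
$$g_0(t,Z(t-))\,J_{g_1}(t)\cdots J_{g_k}(t)\in\mathcal L\qquad\text{for }g_0,\dots,g_k\in H_0 .$$
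The space $H_0$ is uniformly dense in the continuous functions vanishing at infinity [Sriperumbudur, Fukumizu and Lanckriet (2011)]. By bounded convergence we may therefore replace $g_0$ by any polynomial in $t$. So $\mathcal L$ contains the algebra generated by the constants and the bounded processes $t$ and $J_g$. It then contains $L^2(\Sigma)$, where $\Sigma$ is the $\sigma$-algebra these processes generate.

By a monotone class argument, $J_g$ is $\Sigma$-measurable for every bounded Borel function $g$. Fix $s$ and a bounded continuous function $\zeta$. On $\{t>s\}$, right-continuity of $Z$ gives
$$\zeta(Z(s))=\lim_{u\downarrow0}\frac{J_{1_{[s,s+u]}\zeta}(t)}{J_{1_{[s,s+u]}}(t)} .$$
Hence $\Sigma$ contains every set $F\times(s,1]$ with $F\in\mathcal F_s$. These sets generate the predictable $\sigma$-algebra on $\{t>0\}$. ∎

## 5. Estimation of the compensator: a positivity result

We compare the treatment changes with the numbers predicted at the visits in $V_2$, using earlier visits in $V_1$ as instruments. Let $w(s,t)=(2-t)1\{s<t\}$. For one patient, define a vector and an operator by
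$$v^\circ=\sum_{s\in V_1}\hat\phi_1(s)\int w(s,t)\,dN(t),\qquad K^\circ f=\sum_{s\in V_1}\sum_{t\in V_2}w(s,t)\,\hat\phi_1(s)\langle\hat\phi_2(t),f\rangle .$$
Let $v,K$ be their expectations and $\hat v,\hat K$ their sample averages. Put
$$B(x,y)=E\iint w(s,t)\,x(s)y(t)\,ds\,dt .$$
The process $t\mapsto\int w(s,t)\lambda_g(s)\,ds$ is bounded and predictable. Therefore (3) and the martingale property of $M$ give
$$\langle g,Kf\rangle=B(\lambda_g,\lambda_f),\qquad\langle g,v\rangle=B(\lambda_g,\lambda).\tag{4}$$

For $\kappa>0$, the estimator is
$$\hat f=(\hat K+\kappa)^{-1}\hat v ,$$
with $\hat f=0$ if the inverse does not exist. It is a linear combination of the vectors $\hat\phi_1(s)$ in the sample, so computing it means solving one finite linear system.

The operator $K$ need not be injective. The next lemma shows that it controls the weak norm, which by (1) is the norm that matters.

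**Lemma 5.1** (Positivity). *$B(x,x)=\frac12\|x\|_*^2$ and $|B(x,y)|\le2\|x\|_*\|y\|_2$.*

**Proof.** We have $B(x,y)=E\int_0^1(2-t)\,Ix(t)\,y(t)\,dt$, which gives the inequality. For $y=x$, integrate $(2-t)\,d\{Ix(t)^2/2\}$ by parts. ∎

**Theorem 5.2.** *Suppose Assumption 3.1 holds. The event*
$$\Omega_n=\{\|\hat K-K\|\le\kappa/2,\ |\hat v-v|\le\kappa/2\}$$
*has probability at least $1-C/(n\kappa^2)$. On this event, for every $f\in H$,*
$$\|\lambda_{\hat f}-\lambda\|_*+\sqrt\kappa\,|\hat f-f|\le C\big\{\|\lambda-\lambda_f\|_2+\sqrt\kappa\,(1+|f|)\big\}.\tag{5}$$

**Proof.** Given $(\overline Z,Y)$, each $|V_j|$ has bounded exponential moments of every order. The variable $N(1)$ has bounded moments of every order, because $\lambda\le C$. So $|v^\circ|$ and the Hilbert–Schmidt norm of $K^\circ$ have bounded second moments. Chebyshev's inequality gives the first claim.

On $\Omega_n$, equation (4) and Lemma 5.1 show that for all $g\in H$,
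$$\langle g,(\hat K+\kappa)g\rangle\ge\tfrac12\|\lambda_g\|_*^2+\tfrac12\kappa|g|^2 .$$
In particular, $\hat K+\kappa$ is invertible. Take $g=\hat f-f$. Then $(\hat K+\kappa)g=(v-Kf)+z$, where
$$z=(\hat v-v)-(\hat K-K)f-\kappa f,\qquad|z|\le\tfrac12\kappa(1+3|f|).$$
Since $\langle g,v-Kf\rangle=B(\lambda_g,\lambda-\lambda_f)$, Lemma 5.1 gives
$$\|\lambda_g\|_*^2+\kappa|g|^2\le4\|\lambda_g\|_*\|\lambda-\lambda_f\|_2+2|g||z| .$$
By the Cauchy–Schwarz inequality, the square root of the left side is at most $4\|\lambda-\lambda_f\|_2+2|z|/\sqrt\kappa$. Adding $\|\lambda_f-\lambda\|_*\le\sqrt2\|\lambda_f-\lambda\|_2$ proves (5). ∎

## 6. Estimation of treatment effect

With complete paths one would solve $P_n\int h^\psi_t\,dM(t)=0$. This equation is linear in $\lambda$, so the visits provide an unbiased substitute for its compensator term. We allow the following weights.

**Restriction 6.1.** The process $\hat h^\psi_t$ takes values in $\ell^2$, possibly with finitely many nonzero coordinates. It is computed from $Y$, $\overline A$ and the records at $V_1$. With $h^\psi_t=E[\hat h^\psi_t\mid\overline Z,Y]$:

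(a) $|\hat h^\psi_t|$ and its Lipschitz constant in $\psi$ are at most $C4^{|V_1|}$;

(b) $h^\psi$ is absolutely continuous in $t$, and $\dot h^\psi_t$ is bounded by $C$ and $C$-Lipschitz in $\psi$;

(c) $h^{\psi_0}$ is $\mathcal G_t$-adapted.

A simple choice is $\hat h^\psi_t=\tanh X_\psi$. For an exhaustive choice, let $(e_j)$ be an orthonormal basis of $H$. Let $(\zeta_i)$ list the sines and cosines with rational frequencies, multiplied by positive constants so that they are bounded by one and 1-Lipschitz. Put
$$\hat h^\psi_t=\Big(2^{-i-j}\zeta_i(X_\psi)\sum_{s\in V_1,\,s<t}\langle e_j,\hat\phi_1(s)\rangle\Big)_{i,j\ge1}.\tag{6}$$
The coordinates of $h^\psi_t$ are then $2^{-i-j}\zeta_i(X_\psi)\,I\lambda_{e_j}(t)$, so Restriction 6.1 holds.

Let $\Psi(\psi)=E\int h^\psi_t\,dM(t)$. By Assumption 2.1, $\Psi(\psi_0)=0$. Our estimator $\hat\psi$ minimizes the norm of
$$\Psi_n(\psi)=P_n\Big\{\int\hat h^\psi_t\,dN(t)-\sum_{t\in V_2}\hat h^\psi_t\,\langle\hat f,\hat\phi_2(t)\rangle\Big\}$$
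over $\Theta$. For rates we use the condition
$$|\Psi(\psi)|\ge c|\psi-\psi_0|\qquad\text{on }\Theta.\tag{7}$$
This is a condition on the complete-data equation. It holds if $\psi_0$ is the only zero of $\Psi$ and the derivative there is injective.

**Theorem 6.2** (Consistency and a rate for arbitrary covariates). *Suppose Assumptions 2.1 and 3.1 hold.*

*(a) Let the visits be Poisson, and use Example 4.2 and the weights (6). Suppose $\psi_0$ is the only $\psi\in\Theta$ for which $M$ is a martingale with respect to $\mathcal F_t\vee\sigma(X_\psi)$. If $\kappa\to0$ and $n\kappa^2\to\infty$, then $\hat\psi\to\psi_0$ in probability.*

*(b) Use any features as in Section 4 and any weights satisfying Restriction 6.1 and (7). Suppose $\lambda=\lambda_r$ with $|r|\le C$. For every $\gamma>0$ there are constants $\kappa_0$ and $C_\gamma$ such that, with $\kappa=\kappa_0n^{-1/2}$,*
$$P\big(|\hat\psi-\psi_0|>C_\gamma n^{-1/4}\big)\le\gamma ,$$
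*uniformly over $n$ and over all laws satisfying these conditions.*

The uniqueness condition in (a) cannot be weakened. If it fails, one law of the complete data satisfies Assumption 2.1 with two values of $\psi$.

**Proof.** For fixed $f$ in place of $\hat f$, (3) shows that $\Psi_n(\psi)$ has expectation $E\int h^\psi(dN-\lambda_f\,dt)$. Apply Lemma A.2 to $\int\hat h^\psi dN$ and to $\sum_{t\in V_2}\hat h^\psi_t\otimes\hat\phi_2(t)$. This gives
$$\sup_\psi|\Psi_n(\psi)-\Psi(\psi)+\Delta(\psi)|\le(1+|\hat f|)\,U_n,\qquad\mathbb EU_n\le Cn^{-1/2},\tag{8}$$
where $\Delta(\psi)=E\int h^\psi_t(\lambda_{\hat f}-\lambda)(t)\,dt$. By (1) and Restriction 6.1,
$$|\Delta(\psi)|\le C\|\lambda_{\hat f}-\lambda\|_*,\qquad|\Delta(\psi)-\Delta(\psi_0)|\le C|\psi-\psi_0|\,\|\lambda_{\hat f}-\lambda\|_* .\tag{9}$$

For (b), choose $\kappa_0\ge1$ so large that $P(\Omega_n)\ge1-\gamma/2$. On $\Omega_n$, inequality (5) with $f=r$ gives
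$$|\hat f|\le C,\qquad\|\lambda_{\hat f}-\lambda\|_*\le C\sqrt\kappa .\tag{10}$$
Since $c|\hat\psi-\psi_0|\le|\Psi(\hat\psi)|\le2\sup|\Psi_n-\Psi|$, the claim follows from (8), (9) and Markov's inequality.

For (a), $P(\Omega_n)\to1$. By Lemma 4.3 the infimum over $f$ of the right side of (5) tends to zero. Taking $f=0$ in (5) gives $|\hat f|\le C\kappa^{-1/2}=o(\sqrt n)$ on $\Omega_n$. Hence $\sup|\Psi_n-\Psi|\to0$ in probability. As $\Psi$ is continuous and $\Theta$ is compact, it remains to show that $\psi_0$ is the only zero of $\Psi$.

Suppose $\Psi(\psi)=0$. By Fubini's theorem,
$$E\Big[\zeta_i(X_\psi)\int_0^1x(s)\{M(1)-M(s)\}\,ds\Big]=0$$
for all $i$ and all $x=\lambda_{e_j}$. By Lemma 4.3 this extends to every bounded predictable $x$. Take $x=u^{-1}1_F1_{(t,t+u]}$ with $F\in\mathcal F_t$, and let $u\downarrow0$. We get $E[\zeta_i(X_\psi)1_F\{M(1)-M(t)\}]=0$. The functions $\zeta_i$ determine finite signed measures, so $E[M(1)-M(t)\mid\mathcal F_t,X_\psi]=0$. Thus $\psi=\psi_0$. ∎

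## 7. Covariates with some regularity in time

We now let the ratio of the intensities depend on the current covariates $L(t)\in[0,1]^d$. Let $R(t)$, a function of $A(t-)$, indicate that the patient is at risk for a jump of $N$. In Example 2.2, $R(t)=1\{T\ge t\}$.

Fix a sufficiently regular orthonormal wavelet basis of $L^2([0,1]^{1+d})$, and put $\|f\|_{(s)}^2=\sum_{j,k}2^{2js}f_{jk}^2$. For $0\le s\le\beta$ this norm is equivalent to the Sobolev norm of order $s$ [Cohen, Daubechies and Vial (1993)].

**Assumption 7.1** (Regularity). For some $\alpha\in[0,1/2]$ and $\beta>d+1$:

(a) $\lambda(t)=R(t)\mu(t)\,r(t,L(t-))$ with $\|r\|_{(\beta)}\le C$;

(b) for every $t$, the density of $L(t)$ is at most $C$, and its subdensity on $\{R(t)=1\}$ is at least $c$;

(c) for all $s$ and $t$, in either order,
$$E\big[\,|L(t)-L(s)|^2+|R(t)\mu(t)-R(s)\mu(s)|^2\bigm|L(s)\big]\le C|t-s|^{2\alpha}.$$

The exponent $\alpha=1/2$ is that of diffusions and of processes with a bounded jump rate. For $\alpha=0$, condition (c) is empty. No smoothness is assumed of the transition laws of $L$, or of the regression of $Y$ on $L$.

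Let $H$ carry the norm $\|\cdot\|_{(\beta/2)}$, so that it has half the smoothness of $r$. Since $\beta/2>(d+1)/2$, point evaluation on $H$ is uniformly bounded. We use Example 4.1 with $\langle f,\phi(t)\rangle=R(t)f(t,L(t-))$, so that $\lambda=\lambda_r$. We also give extra weight to short lags:
$$w(s,t)=\Big\{2-t+b^{-1/2}\Big(1-\frac{t-s}b\Big)_+\Big\}1\{s<t\},\qquad b=n^{-1/(2\alpha\beta+1)}.\tag{11}$$
Equation (4) remains exact, so $b$ causes no smoothing bias. Put
$$\delta_n=n^{-1/2}b^{-1/4}=n^{-1/2+1/(8\alpha\beta+4)} .$$

**Theorem 7.2** (Upper bound). *Suppose Assumptions 2.1, 3.1 and 7.1, Restriction 6.1 and (7) hold. For every $\gamma>0$ there are constants $\kappa_0$ and $C_\gamma$ such that, with $\kappa=\kappa_0n^{-1/2}$ and the weight (11),*
$$P\big(|\hat\psi-\psi_0|>C_\gamma\delta_n\big)\le\gamma ,$$
*uniformly over $n$ and over all laws satisfying these conditions.*

We first check that (10) remains valid. Let $S_bx(t)=b^{-1}\int_0^bx(t-u)\,du$ for $t\in\mathbb R$. Expanding the square gives
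$$\int_{\mathbb R}(S_bx)^2=\frac2b\iint_{s<t}\Big(1-\frac{t-s}b\Big)_+x(s)x(t)\,ds\,dt .$$
With the weight (11), therefore,
$$B(x,x)=\tfrac12\|x\|_*^2+\tfrac12\sqrt b\,\|S_bx\|_2^2 .\tag{12}$$
Moreover $\sup_s\int w(s,t)^2dt\le C$, so $v^\circ$ and $K^\circ$ have bounded second moments by Lemma A.1. For $f=r$, the proof of Theorem 5.2 uses only these moments and $B(x,x)\ge\frac12\|x\|_*^2$. So the bound on $P(\Omega_n)$ and (10) still hold.

The gain comes from the next lemma, which bounds each fixed functional of the error more sharply than (1) and (10) do.

**Lemma 7.3.** *Suppose Assumptions 3.1 and 7.1 hold and $\kappa_0\ge1$. For every fixed process $h$ with $[h]<\infty$,*
$$\mathbb E\Big[1_{\Omega_n}\Big|E\int h_t(\lambda_{\hat f}-\lambda)(t)\,dt\Big|^2\Big]\le C\kappa_0^2\,[h]^2\delta_n^2 .$$

**Proof.** Both sides add over coordinates, so we may take $h$ real with $[h]=1$. We first bound the time increments of $\lambda_f$, then construct an instrument adapted to $h$, and then expand the error.

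By Assumption 7.1(b),
$$c\|f\|_{(0)}\le\|\lambda_f\|_2\le C\|f\|_{(0)} .$$
By Hajłasz (1996), if $\|f\|_{(1)}<\infty$ there is a function $g\ge0$ with $\|g\|_{(0)}\le C\|f\|_{(1)}$ such that $|f(x)-f(y)|\le|x-y|\{g(x)+g(y)\}$ for all $x,y$ outside a null set. Write $f_t=f(t,L(t))$, and similarly $g_t$. Use Assumption 7.1(c), conditioning once on $L(t)$ and once on $L(s)$. For $s=t-u$ and almost every $t\in[u,1]$ this gives
$$E\{\lambda_f(t)-\lambda_f(s)\}^2\le Cu^{2\alpha}E(g_t^2+g_s^2+f_s^2).$$
Integrate over $t$. The two end intervals of length $u$ contribute at most $Cu\sup_t\int f(t,l)^2dl\le Cu\|f\|_{(1)}^2$. Since $u\le u^{2\alpha}$ for $u\le1$, we obtain $\|\lambda_f-\lambda_f(\cdot-u)\|_2\le Cu^\alpha\|f\|_{(1)}$. Average over $u\le b$, and apply Hölder's inequality to the wavelet coefficients. The result is
$$\|f\|_{(0)}\le C\|S_b\lambda_f\|_2+Cb^\alpha\|f\|_{(0)}^{1-2/\beta}|f|^{2/\beta}.\tag{13}$$

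Next, define $m\in H$ by $\langle m,f\rangle=E\int h\lambda_f\,dt$. Put $q=(K^*+\kappa)^{-1}m$, which exists by (12) and is nonrandom. By (12) and (1),
$$\tfrac12\|\lambda_q\|_*^2+\tfrac12\sqrt b\,\|S_b\lambda_q\|_2^2+\kappa|q|^2=\langle m,q\rangle\le\|\lambda_q\|_* .$$
Hence $\|S_b\lambda_q\|_2\le b^{-1/4}$ and $|q|\le\kappa^{-1/2}\le n^{1/4}$. Apply (13) to $q$ and distinguish which term on its right is larger:
$$\|q\|_{(0)}\le C\big(b^{-1/4}+b^{\alpha\beta/2}n^{1/4}\big)=2Cb^{-1/4}.\tag{14}$$

Finally, $v=Kr$ and $(\hat K+\kappa)\hat f=\hat v$ give
$$\langle m,\hat f-r\rangle=\langle q,(K+\kappa)(\hat f-r)\rangle=\langle q,\hat v-v\rangle-\langle(\hat K-K)^*q,\hat f\rangle-\kappa\langle q,r\rangle .$$
On $\Omega_n$ we have $|\hat f|\le C$. So by Lemma A.1 the first two terms, restricted to $\Omega_n$, have mean square at most $C\|q\|_{(0)}^2/n$. For the third,
$$|\langle q,r\rangle|=\Big|\sum_{j,k}2^{j\beta}q_{jk}r_{jk}\Big|\le\|q\|_{(0)}\|r\|_{(\beta)} .$$
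Now use (14). ∎

**Proof of Theorem 7.2.** Choose $\kappa_0\ge1$ such that $P(\Omega_n)\ge1-\gamma/2$. On $\Omega_n$, the inequality $|\Psi_n(\hat\psi)|\le|\Psi_n(\psi_0)|$ and (7)–(10) give
$$c|\hat\psi-\psi_0|\le2|\Delta(\psi_0)|+CU_n+C\sqrt\kappa\,|\hat\psi-\psi_0| .$$
For large $n$ the last term can be absorbed on the left. Apply Lemma 7.3 to $h^{\psi_0}$ and use Markov's inequality. The finitely many remaining $n$ are covered by enlarging $C_\gamma$, since $\Theta$ is bounded. ∎

## 8. Lower bounds for random and scheduled visits

Consider Example 2.2 with $X_\psi=Y-\psi(1-T)_+$, $\Theta=[-1,1]$, $\hat h^\psi=\tanh X_\psi$ and $\mu\equiv1$. Let $\mathcal P$ be the set of laws of $(\overline Z,Y)$ that satisfy Assumptions 2.1 and 7.1 and (7), for a sufficiently large $C$ and a sufficiently small $c$. Theorem 7.2 holds uniformly over $\mathcal P$.

**Theorem 8.1** (Lower bounds). *There is a constant $c'>0$ such that the following hold for every $n$ and every estimator $\tilde\psi$.*

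*(a) With visits as in Assumption 3.1(a) or (b),*
$$\sup_{\mathcal P}P\big(|\tilde\psi-\psi_0|\ge c'\delta_n\big)\ge\tfrac14 .$$

*(b) With visits at any $k\ge1$ fixed times,*
$$\sup_{\mathcal P}P\big(|\tilde\psi-\psi_0|\ge c'(nk)^{-\alpha/(2\alpha+1)}\big)\ge\tfrac14 ,$$
*even if the function $r$ is known.*

So $\delta_n$ is the minimax rate for random visits. The case $\alpha=0$ shows that the rate in Theorem 6.2(b) cannot be improved. It also shows that, without regularity in time, no number of scheduled visits allows uniformly consistent estimation.

**Proof.** In each part we construct a law $P_1\in\mathcal P$ with $\psi_0=\delta$ and a law $P_0\in\mathcal P$ with $\psi_0=0$. The squared Hellinger distance $d_H^2$ between the laws of one patient's record will be at most $Cc_0^2/n$, where $c_0$ is a small constant of our choice. For small $c_0$ the two samples are then within total variation $1/2$. Hence any estimator errs by at least $\delta/2$ with probability at least $1/4$ under one of them.

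We take $d=1$; further coordinates can be independent, uniform and constant in time. In $P_0$ and $P_1$ we first generate $X$ and the path of $L$. We then generate $T$ with hazard $r(t,L(t-))$, and set $Y^{(t)}=X+\psi_0(t-T)_+$ and $Y=Y^{(1)}$. So Assumption 2.1 holds with $X_{\psi_0}=X$. All hazards will lie in $[1/4,1]$, which gives the part of Assumption 7.1(c) that concerns $R$. It also gives $M(1)\ge1-T$ on $\{T\le1\}$, so that
$$-\Psi'(\psi)=E\big[\operatorname{sech}^2(X_\psi)(1-T)_+M(1)\big]\ge c\,P(|X|\le1).$$
The last probability will be bounded below, and (7) follows.

We need two preliminary facts. First, let $X$ be standard logistic with log-density $\ell$, and let $T$ be independent and exponential with rate $\rho\in[1/2,1]$. Put $Y=X+\delta(1-T)_+$. The hazard of $T$ at $t\le1$, given $Y=y$, is
$$\rho\Big/\int_0^\infty e^{\ell(y-\delta(1-t-u)_+)-\ell(y-\delta(1-t))}\rho e^{-\rho u}\,du\;=:\;\rho+\delta\,a(t,y,\rho).\tag{15}$$
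Since $\ell'$ and $\ell''$ are bounded, the difference of log-densities is $O(\delta)$, and so are its Lipschitz constants in $t$ and $y$. Thus $a$ is bounded and Lipschitz in $(t,y,\rho)$, uniformly in $\delta\in(0,1]$.

Second, suppose two models agree on a $\sigma$-algebra $\mathcal D$. In one, $T$ has hazard $\rho_1$ given a larger $\sigma$-algebra. In the other it has hazard $\rho_2$ given $\mathcal D$. If both hazards lie in $[1/4,1]$, the two joint laws of $\mathcal D$ and $T\wedge1$ satisfy
$$d_H^2\le C\big\{\|E[\rho_1\mid\mathcal D]-\rho_2\|_2^2+\|\rho_1-\rho_2\|_*^2\big\}.\tag{16}$$
Indeed, the conditional densities of $T$ differ by
$$(E[\rho_1\mid\mathcal D]-\rho_2)\,e^{-I\rho_2}+E\big[\rho_1(e^{-I\rho_1}-e^{-I\rho_2})\mid\mathcal D\big],$$
and the atoms at $1$ differ by at most $E[\,|I(\rho_1-\rho_2)(1)|\mid\mathcal D]$. In the second model the density and the atom are bounded below. Bounding $d_H^2$ by the chi-square distance gives (16).

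*Part (a).* With $b$ as in (11), put
$$\omega=\lceil b^{-\alpha}\rceil,\qquad\varepsilon=c_0\omega^{-\beta},\qquad\eta=c_0b^{1/4},\qquad\delta=\varepsilon\eta .$$
Then $\delta\ge2^{-\beta}c_0^2\delta_n$ and
$$\eta^2\delta^2\le\varepsilon^2b\le c_0^2/n .\tag{17}$$
Write $a(t,y)=a(t,y,1/2)$.

Given $X$, the covariate is generated as follows. Cut $[0,1]$ into blocks by a grid of mesh $b$ with an independent uniform offset $O$. Let $t_j$ be the left end of block $j$. Let $Q$ be independent and uniform on $\{0,\dots,\omega-1\}$. On block $j$ put $L(t)=(Q+\xi_j)/\omega$, where the $\xi_j$ are conditionally independent with densities
$$1+2\eta\,a(t_j,X)\cos(2\pi\xi),\qquad0\le\xi\le1 .$$
For small $c_0$ these densities lie in $[1/2,3/2]$, which gives Assumption 7.1(b).

We have $|L(t)-L(s)|\le b^\alpha$, and the difference vanishes unless a grid point separates $s$ and $t$. Given $L(s)$, that event has probability at most $3\min(1,|t-s|/b)$. Since $\alpha\le1/2$, Assumption 7.1(c) follows.

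Under $P_1$, let $X$ be standard logistic, $r\equiv1/2$ and $\psi_0=\delta$. Under $P_0$, let $X$ have the law of $Y$ under $P_1$, and let
$$r(t,l)=\tfrac12+\varepsilon\cos(2\pi\omega l),\qquad\psi_0=0 .$$
Here $\|r\|_{(\beta)}\le C(1+\varepsilon\omega^\beta)\le C$. We compare both laws with an auxiliary law $P_2$. It is the same as $P_0$, except that $T$ has hazard $\rho_2(t)=1/2+\delta a(t,Y)$. We may reveal $O$ and $Q$ to the statistician, so that the covariate data are the $\xi_j$ of the visited blocks.

By (15), the variables $(Y,T\wedge1,O,Q,V_1,V_2)$ have the same law under $P_1$ and $P_2$. Given these, the $\xi_j$ are independent. Their densities involve $X=Y-\delta(1-T)_+$ under $P_1$ and $X=Y$ under $P_2$, so they differ by at most $C\eta\delta$. The expected number of visited blocks is at most two. Hence $d_H^2(P_1,P_2)\le C\eta^2\delta^2$.

To compare $P_0$ and $P_2$, let $\mathcal D$ be generated by $Y,O,Q,V_1,V_2$ and the visited $\xi_j$. Let $\rho_1$ be the hazard under $P_0$. On block $j$,
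$$\rho_1(t)-\rho_2(t)=\varepsilon\{\cos(2\pi\xi_j)-\eta a(t_j,Y)\}+\delta\{a(t_j,Y)-a(t,Y)\}.$$
The second term is $O(\varepsilon b)$. Given $(Y,O)$, the first terms are centered and independent across blocks. There are $O(1/b)$ blocks, each contributing $O(\varepsilon b)$ to an integral, so $\|\rho_1-\rho_2\|_*^2\le C\varepsilon^2b$.

Given $\mathcal D$, the first term has mean zero unless its block is visited, which has probability at most $2b$. So also $\|E[\rho_1\mid\mathcal D]-\rho_2\|_2^2\le C\varepsilon^2b$. By (16), (17) and the triangle inequality, $d_H^2(P_0,P_1)\le Cc_0^2/n$.

*Part (b).* Now put $b=(nk)^{-1/(2\alpha+1)}$, $\delta=c_0b^\alpha$ and $r(t,l)=(1+l)/2$. Let $\tau(t)$ be the distance from $t$ to the nearest visit, divided by $b$ and truncated at one. Patients are of two equally likely types, and the type may be revealed.

For the first type, under both laws, $L$ is constant in time and uniform on $[0,1]$, and $X$ is an independent logistic variable with scale $n$. These patients supply the lower density bound in Assumption 7.1(b). They contribute at most $C\delta^2/n^2$ to $d_H^2$.

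For the second type, let $U$ be uniform on $[1/4,3/4]$ and $\rho=(1+U)/2$. Under $P_1$, take $L\equiv U$ and an independent standard logistic $X$. Under $P_0$, give $(X,U)$ the law that $(Y,U)$ has under $P_1$, and put
$$L(t)=U+2\delta\,\tau(t)\,a(t,X,\rho).$$
For small $c_0$ this stays in $[0,1]$ and has slope at least $1/2$ in $U$. The density of $U$ given $X$ is bounded, so the density of $L(t)$ is bounded. Also
$$|L(t)-L(s)|\le C\delta\min(1,|t-s|/b)\le C|t-s|^\alpha .$$
Thus both laws belong to $\mathcal P$.

Under both laws every visit records $U$, and $(Y,U)$ has the same distribution. Given $(Y,U)$, the hazard of $T$ is $\rho+\delta a$ under $P_1$ and $\rho+\delta\tau a$ under $P_0$. These differ only on a set of length at most $2kb$. By (16), the second type contributes at most $C\delta^2kb=Cc_0^2/n$ to $d_H^2$. ∎

## 9. Asymptotic normality in parametric models

The laws in Theorem 8.1 change with $n$. At a fixed law, a parametric model for the ratio of the intensities restores the conclusion of Theorem 10.2 in Lok (2008).

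Suppose $\lambda(t)=\mu(t)r_{\theta_0}(t)$, where $r_\theta(t)$ is a known function of $(\theta,t,Z(t-))$. Let $\vartheta=(\theta,\psi)$ range over a compact cube with $\vartheta_0$ in its interior. Let $h_\vartheta(t)$ be a known function of $(\vartheta,t,X_\psi,Z(t-))$, of the same dimension as $\vartheta$. For fixed $b>0$ put
$$g_\vartheta=\frac1b\sum_{s\in V_1}h_\vartheta(s)\Big\{\int_{(s,s+b]}dN(t)-\sum_{t\in V_2\cap(s,s+b]}r_\theta(t)\Big\}.$$

**Theorem 9.1.** *Suppose Assumptions 2.1 and 3.1 hold. Let $r_\theta(t)$ and $h_\vartheta(t)$ be uniformly bounded, together with their first two total derivatives in $\vartheta$. Let $\mu$, $h_\vartheta$ and $\partial_\vartheta h_\vartheta$ be left-continuous in $t$. Suppose that the complete-data function*
$$G(\vartheta)=E\int_0^1h_\vartheta(t)\mu(t)\{dN(t)-r_\theta(t)\mu(t)\,dt\}$$
*has $\vartheta_0$ as its only zero, with a nonsingular derivative there. Then, for every sufficiently small fixed $b$, any minimizer $\hat\vartheta$ of $|P_ng_\vartheta|$ satisfies*
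$$\sqrt n(\hat\vartheta-\vartheta_0)\leadsto\mathcal N\big(0,\ \Gamma^{-1}E[g_{\vartheta_0}g_{\vartheta_0}^\top]\,\Gamma^{-\top}\big),\qquad\Gamma=\partial_\vartheta Eg_\vartheta\big|_{\vartheta_0}.$$

**Proof.** Averaging over the visits gives
$$G_b(\vartheta):=Eg_\vartheta=E\int_0^1S_b(h_\vartheta\mu)(t)\{dN(t)-r_\theta(t)\mu(t)\,dt\}.$$
At $\vartheta_0$ the integrand is bounded and $\mathcal G_t$-predictable, so $G_b(\vartheta_0)=0$ for every $b$.

By left-continuity and dominated convergence, $G_b\to G$ and $G_b'\to G'$ pointwise as $b\downarrow0$. Both families are uniformly Lipschitz, so the convergence is uniform. For small $b$, therefore, $G_b'$ is close to the nonsingular matrix $G'(\vartheta_0)$ on a fixed ball around $\vartheta_0$, and $|G_b|$ is bounded away from zero outside it. So $\vartheta_0$ is the only zero of $G_b$, and $\Gamma$ is nonsingular.

The functions $g_\vartheta$ and their first two derivatives have a square integrable envelope. The uniform law of large numbers gives consistency. With probability tending to one, $\hat\vartheta$ is interior and $P_n\partial_\vartheta g_{\hat\vartheta}$ is nonsingular, and then $P_ng_{\hat\vartheta}=0$. Theorem 5.21 of van der Vaart (1998) completes the proof. ∎

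## 10. Testing and estimation without a model for $D$

If treatment has no effect, $D\equiv0$ and $X_0=Y$. The statistic $\Psi_n(0)$ thus needs no model for $D$. By (8), Theorem 5.2 and Lemma 7.3, it estimates the complete-data quantity $\Psi(0)$ at the rates above, whether or not the null hypothesis holds. Under Assumption 7.1, rejecting when $|\Psi_n(0)|>C_\gamma\delta_n$ gives a conservative test of level $\gamma$. This test detects alternatives for which $|\Psi(0)|$ is a large multiple of $\delta_n$. The order is optimal, since $P_0$ in the proof of Theorem 8.1(a) has no treatment effect.

The distribution of the untreated outcome can also be estimated directly. Let $N$ count the first initiation of treatment, and suppose $Y=Y^{(0)}$ when $N(1)=0$. In place of Assumption 2.1, suppose that $M$ is a martingale with respect to $\mathcal F_t\vee\sigma(Y^{(0)})$. This follows from Assumption 4.3 of Lok (2008).

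**Corollary 10.1.** *Suppose in addition that Assumption 3.1(a) holds, and that $\lambda=\lambda_r$ with $|r|\le C$ for features as in Example 4.1. Compute $\hat f$ from one half of the sample, and let $P_n'$ average over the other half. For $|g|\le1$, the estimator*
$$P_n'\Big[g(Y)\,1\{N(1)=0\}\prod_{t\in V_2}\big(1+\langle\hat f,\phi(t)\rangle\big)\Big]$$
*converges to $Eg(Y^{(0)})$ at rate $n^{-1/4}$, in the sense of Theorem 6.2(b). Under Assumption 7.1, with $\hat f$ as in Section 7, the rate is $\delta_n$.*

**Proof.** The bounded process $W(t)=1\{N(t)=0\}e^{I\lambda(t)}$ satisfies $dW(t)=-W(t-)\,dM(t)$. Hence $E[g(Y)W(1)]=Eg(Y^{(0)})$.

Given $(\overline Z,Y)$ and $\hat f$, the product has expectation $\exp\{I\lambda_{\hat f}(1)\}$. On $\Omega_n$ we have $|\hat f|\le C$, so the conditional variance of the estimator is at most $C/n$. Its conditional bias is
$$E\big[g(Y)W(1)\{e^{I(\lambda_{\hat f}-\lambda)(1)}-1\}\big]=E\big[g(Y)W(1)\,I(\lambda_{\hat f}-\lambda)(1)\big]+O\big(\|\lambda_{\hat f}-\lambda\|_*^2\big).$$
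By (10) the remainder is $O(\kappa)$. Bound the leading term by (1) and (10), or by Lemma 7.3, with the time-constant process $h_t=g(Y)W(1)$. ∎

## 11. Discussion and extensions

The results have a consequence for the design of cohort studies. When treatment responds to covariates between visits, drawing the visit times at random can be worth more than adding many visits to a fixed schedule. A fixed schedule leaves the same stretches of time unobserved in every patient, and confounding can hide there. Random visits cover all times, and all pairs of times, across the sample.

The main assumptions deserve comment. No unmeasured confounding is still required, given the complete paths of the variables that the visits record. Assumption 3.1 excludes visits that themselves change the patient's course, and it excludes a minimum gap between visits. The model for the treatment effect may involve only the continuously recorded variables. As in Lok (2008), the outcome is not censored.

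Some questions remain open. The nonparametric results give rates but no limit distribution. The estimator of Section 7 uses $\alpha$ and $\beta$, and we have not determined the minimax rate for $\beta\le d+1$ or $\alpha>1/2$. For scheduled visits we have proved only a lower bound.

## Appendix: Two moment bounds

**Lemma A.1.** *In Example 4.1, suppose $w(s,t)=0$ for $s\ge t$ and $\sup_s\int w(s,t)^2dt\le C$. Then, for every $q\in H$,*
$$E\langle q,v^\circ\rangle^2+E|(K^\circ)^*q|^2\le C\|\lambda_q\|_2^2 .$$
*Moreover, $|v^\circ|$ and the Hilbert–Schmidt norm of $K^\circ$ have second moments at most $C$.*

**Proof.** Since $|\phi|\le C$, inequality (2) for $V_1$ bounds the left side by
$$C\,E\int_0^1\langle q,\phi(s)\rangle^2\Big\{\Big(\int w(s,t)\,dN(t)\Big)^2+\Big(\sum_{t\in V_2}|w(s,t)|\Big)^2\Big\}ds .$$
Given $\mathcal F_s$, the first square in braces has expectation at most $C\int w(s,t)^2dt$, by $dN=dM+\lambda\,dt$ and the martingale isometry. Given $(\overline Z,Y)$, the second satisfies the same bound by (2). Since $\mu\ge c$, the first claim follows. For the second, sum over an orthonormal basis and use $\sum_j\|\lambda_{e_j}\|_2^2=E\int\mu^2|\phi|^2dt\le C$. ∎

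**Lemma A.2.** *Let $\xi(\psi)$, $\psi\in\Theta$, be a random function with values in a separable Hilbert space. Suppose its supremum norm and its Lipschitz constant have moments of order $k=p+2$ at most $C$. Then*
$$\mathbb E\sup_\psi|(P_n-E)\xi(\psi)|\le Cn^{-1/2}.$$

**Proof.** Put $G_n=\sqrt n(P_n-E)\xi$. The Marcinkiewicz–Zygmund inequality in Hilbert space gives $\mathbb E|G_n(\psi)|^k\le C$ and $\mathbb E|G_n(\psi)-G_n(\psi')|^k\le C|\psi-\psi'|^k$. Since $k>p$, Kolmogorov's chaining bound gives $\mathbb E\sup_\psi|G_n(\psi)|\le C$. ∎
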